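\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\def\RR{\mathbb{R}}\def\XX{\mathbb{X}}\def\WW{\mathbb{W}}
\def\A{\mathcal{A}}\def\E{\mathcal{E}}\def\K{\mathcal{K}}\def\M{\mathcal{M}}
\def\N{\mathcal{N}}\def\R{\mathcal{R}}
\def\bB{\mathbf{B}}\def\bE{\mathbf{E}}\def\bG{\mathbf{G}}\def\bK{\mathbf{K}}
\def\bP{\mathbf{P}}\def\bS{\mathbf{S}}\def\bT{\mathbf{T}}\def\bq{\mathbf{q}}
\DeclareMathOperator{\dist}{dist}\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\rank}{rank}

\title{On the Kronecker rank of preconditioners for even-parity radiative transfer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The even-parity transport matrix is a short sum of Kronecker products of angular and spatial matrices. We determine how many such products a mesh-independent preconditioner needs. We consider convex polytopes in dimension $d\in\{2,3\}$, fixed bounds on the optical parameters, continuous elements of degree $p$ on a spatial mesh of size $h$, and piecewise constants on an angular mesh of size $h_S$. On uniformly refined meshes the number is of order $(h_S+h^{p/(p+1)})^{1-d}$, up to one logarithm in the lower bound for $d=3$. The upper bound is attained by letting neighboring directions share one spatial factorization. Up to logarithms it also holds, with high probability, on random perturbations of any quasi-uniform mesh, but it fails on certain fan-shaped meshes. The lower bound holds on all quasi-uniform meshes. On uniformly refined meshes, the same power of $h$ determines, up to logarithms, how many angular functions reproduce the spatially discrete solutions for isotropic sources to high accuracy.
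\end{abstract}

\noindent\textbf{Key words.} radiative transfer, even-parity equations, preconditioning, Kronecker rank, inverse inequality

\noindent\textbf{AMS subject classifications.} 65F08, 65F55, 65N22, 65N30

\section{Introduction}
The intensity $u(s,x)$ of radiation at a point $x\in R\subset\RR^d$, traveling in a direction $s$ of the unit sphere $S\subset\RR^3$, satisfies
\begin{align}\label{eq:rte}
 \bar s\cdot\nabla u+\sigma_t u=\sigma_s\int_S k(s\cdot s')u(s',x)\,ds'+q,\qquad \bar s=(s_1,\dots,s_d).
\end{align}
Here $\sigma_t$ and $\sigma_s$ are the attenuation and scattering coefficients, $k$ is the Henyey--Greenstein kernel with anisotropy factor $0\le g<1$, and no radiation enters through $\partial R$.

D\"olz, Palii and Schlottbom \cite{DPS} approximate the even part of $u$ by continuous finite elements in $x$ and piecewise constants in $s$. They solve the resulting system $(\bE-\bK^+)\mathbf u=\bq$ by a Richardson iteration with subspace correction. Each step inverts a block-diagonal matrix $\bE_0$, which has one anisotropic diffusion block for each pair of opposite angular elements. Their largest example has $4096$ blocks, treated by sparse LU factorization.

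On a polytope, $\bE_0$ is a sum of a bounded number of Kronecker products. We ask how many Kronecker products are needed to approximate its \emph{inverse} up to spectral equivalence. More concretely, how many of the blocks are really different?

\subsection{Related work}
The variational framework is that of \cite{ES}. In slab geometry the even-parity matrix is spectrally equivalent to a Kronecker sum, and Bachmayr, Bardin and Schlottbom \cite{BBS} use exponential sums to obtain preconditioners with logarithmically many terms. In several dimensions, Guo and Peng \cite{GP} report ranks that grow with the resolution, and they point to the need for better low-rank preconditioners. We know of no earlier lower bound for the Kronecker rank when $d\geq2$, and of no upper bound better than the order $(h_S+h)^{1-d}$ that follows from the standard inverse inequality. Ren, Zhao and Zhong \cite{RZZ} study a different rank, which separates source and target points in the transport kernel. For the correction spaces of \cite{DPS}, without spatial discretization and with isotropic scattering, Schlottbom \cite{Sch} shows that the infinite-medium convergence factor decays like the reciprocal of the degree.

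That non-aligned grids diffuse across characteristics is well known, usually as a defect. It appears as locking \cite{BS}, as crosswind smear \cite{JSW,DMMO}, and in the Fourier analysis of multigrid methods \cite{Yav}. Yu, Xu and Zikatanov \cite{YXZ} show that it can make a two-level method with point smoothing robust. We turn this effect into a coercivity estimate that holds up to the boundary and is explicit in the direction.

\subsection{Approach and contribution}
Let $R$ be a convex polytope, $d\in\{2,3\}$, and let the meshes be quasi-uniform. Let the coefficients be piecewise constant, with $\sigma_t$ between fixed positive bounds and $\sigma_s\le c\sigma_t$ for a fixed $c<1$. Denote by $r_\kappa$ the least number of Kronecker products in a preconditioner for $\bE_0$ with condition number at most $\kappa$. Denote by $\hat r_\kappa\ge r_\kappa$ the least number of spatial matrices such that each block is preconditioned by one of them. For uniform refinements of any coarse mesh and any fixed, sufficiently large $\kappa$, we prove
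\begin{align}\label{eq:main}
 \frac{H^{1-d}}{\log^{d-2}(1/H)}\lesssim r_\kappa\le \hat r_\kappa\simeq H^{1-d},\qquad H=h_S+h^{p/(p+1)}.
\end{align}
Thus the logarithmic ranks of slab geometry have no counterpart in higher dimensions. On the other hand, for the linear elements of \cite{DPS}, $O(h^{-1/2})$ factorizations in two dimensions and $O(h^{-1})$ in three serve every angular mesh. These are the square roots of the standard bounds. For linear elements the upper bound depends on the optical parameters only through a lower bound for $(1-cg)\sigma_t$.

The main tool is an inverse inequality, which gains the factor $h^{1/(p+1)}$ in a typical direction. Differences of order $p+1$ of a finite element function vanish well inside each element. If every characteristic visits such points frequently, the streaming derivative controls these differences everywhere. The proof uses Steklov means as in the theory of Marchaud's inequality \cite[Chapter~2]{DL}. The lower bounds test the preconditioner with narrow beams. They combine a tube intersection estimate in the manner of \cite{Cor} with a classical trace bound for the rank \cite{Alon}; a related decorrelation argument is used in \cite{RZZ}.

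We then drop the angular discretization. On the same spatial meshes, a fixed space of $O(h^{-(d-1)p/(p+1)}N^2)$ angular functions approximates the solution for every isotropic source, including scattering, with an error exponentially small in $N$. Used as a correction space, it makes the contraction number exponentially small as well. The power of $h$ is optimal for approximation errors below a small multiple of $h^{p/(p+1)}$.

\subsection{Outline}
Section~\ref{sec:pre} fixes the setting and Section~\ref{sec:inv} proves the inverse inequality. Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds, which are combined in Theorem~\ref{thm:main}. Section~\ref{sec:scat} treats the solution and the subspace correction, and Section~\ref{sec:concl} concludes.

\section{Preliminaries}\label{sec:pre}
\subsection{Assumptions on the meshes and optical parameters}\label{sec:ass}
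Let $R\subset\RR^d$, $d\in\{2,3\}$, be a bounded open convex polytope. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(R)$, set $D=S\times R$, and regard $\RR^2$ as a subspace of $\RR^3$. We fix $x_0$ and $r_0\le 1$ with $B(x_0,4r_0)\subset R$.

The spatial mesh is conforming and simplicial. Each element has diameter at most $h$ and contains a ball of radius $\rho h$. The space $\XX_h$ consists of the continuous piecewise polynomials of degree $p\ge1$. The angular mesh is symmetric under $s\mapsto-s$. Each of its elements $K$ has diameter at most $h_S$ and contains a cap of radius $\rho h_S$. The coefficients are constant on each spatial element, and
\[
 0<\sigma_-\le\sigma_t\le\sigma_+,\qquad 0\le\sigma_s\le c\,\sigma_t,\qquad c<1 .
\]
Unless stated otherwise, the constants in $\lesssim$ and $\simeq$ depend only on $R,p,\rho,\sigma_\pm,c,g$ and on the data $\varepsilon,\N$ of Definition~\ref{def:hor}. The mesh sizes are assumed small in terms of the same quantities.

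\subsection{Even-parity formulation and Galerkin approximation}
As in \cite{DPS,ES}, let $\A u=\bar s\cdot\nabla u$, $\M u=\sigma_tu$ and $\langle\R u,u\rangle=\int_S\int_{\partial R}|\bar s\cdot n|u^2$. The scattering operator $\K$ multiplies spherical harmonics of degree $l$ by $\sigma_sg^l$. For an isotropic source $q\in L^2(R)$, the even part of the solution of \eqref{eq:rte} satisfies
\[
 (\E-\K)u=q,\qquad \E=\A'(\M-\K)^{-1}\A+\M+\R .
\]
Even functions are discretized by piecewise constants in $s$ with values in $\XX_h$. Odd functions are piecewise linear in $s$ and piecewise of degree $p-1$ in $x$, so that they include the image of the even space under $\M^{-1}\A$. For $p=1$ this is the scheme of \cite{DPS}.

For $b\in\RR^d$ and $v\in\XX_h$ we define the quadratic forms
\begin{align*}
 a_b(v)&=\int_R\frac{|b\cdot\nabla v|^2}{\gamma\sigma_t}+\int_{\partial R}|b\cdot n|v^2,\qquad e_b(v)=a_b(v)+\int_R\sigma_tv^2,\\
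 \|v\|_b^2&=\|b\cdot\nabla v\|^2+\|v\|^2+\int_{\partial R}|b\cdot n|v^2\simeq e_b(v).
\end{align*}
We take $\gamma=1-cg$, except in Section~\ref{sec:scat}, where $\gamma=1$. All statements about these forms hold for both values. The matrix $\bE_0$ of \cite[Section~5.3]{DPS} has the diagonal blocks $2|K|\bE_K$, one for each pair $\pm K$, where $\bE_K$ is the matrix of
\[
 e_K=\frac1{|K|}\int_Ke_{\bar s}\,ds .
\]

\begin{definition}
For $\kappa\ge1$, let $r_\kappa$ be the least $r$ for which there is a symmetric matrix $\bP=\sum_{l=1}^r\bS_l\otimes\bB_l$, with arbitrary angular factors $\bS_l$ and spatial factors $\bB_l$, such that
\begin{align}\label{eq:prec}
 \kappa^{-1}\bE_0^{-1}\le\bP\le\bE_0^{-1}.
\end{align}
Let $\hat r_\kappa$ be the least such $r$ when the $\bS_l$ must be diagonal with disjoint supports.
\end{definition}

We have $0\le\K\le c\M$, and $\K\le cg\M$ on odd functions. Hence $(1-c)\bE_0\le\bE-\bK^+\le\bE_0$, cf.\ \cite[Lemma~3.3]{DPS}. Our rank bounds therefore also hold for preconditioners of the full matrix $\bE-\bK^+$, with $\kappa$ changed by the factor $(1-c)^{-1}$.

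\subsection{Comparison of directions}
\begin{definition}
Let $J_h$ be the least number of vectors $b_1,\dots,b_J\in\RR^d$ such that each $b$ with $|b|\le1$ satisfies, for some $j$,
\begin{align}\label{eq:class}
 \tfrac12e_{b_j}\le e_b\le\tfrac32e_{b_j}\quad\text{on }\XX_h .
\end{align}
A vector $t\in\RR^d$ is \emph{negligible at} $b$ if $a_t\le e_b/100$ on $\XX_h$.
\end{definition}

\begin{lemma}\label{lem:comp}
If $t$ is negligible at $b$ and $0.9\le z\le1$, then $\frac12e_b\le e_{z(b+t)}\le\frac32e_b$.
\end{lemma}
\begin{proof}
The triangle inequality and the subadditivity of $|\cdot|^{1/2}$ give $|e_{b+t}^{1/2}-e_b^{1/2}|\le a_t^{1/2}$. Hence $0.81e_b\le e_{b+t}\le1.21e_b$. Moreover, $0.81e_{b+t}\le e_{z(b+t)}\le e_{b+t}$.
\end{proof}

To recognize negligible vectors we use the multiplicative trace inequality, which yields
\begin{align}\label{eq:at}
 a_t(v)\lesssim|t|^2\|\nabla v\|^2+|t|\,\|v\|\,(\|v\|+\|\nabla v\|).
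\end{align}
The next estimate enters both the upper and the lower bounds.

\begin{lemma}\label{lem:short}
Let $b\ne0$, and let $U\subset R$ be a measurable set in which every line $t\mapsto x+tb$ spends at most the time $L$. Then $\|v\|_{L^2(U)}^2\le L\|v\|_b^2$ for all $v\in\XX_h$.
\end{lemma}
\begin{proof}
On a chord of $R$ with entry point $x_-$ we have $\sup v^2\le v(x_-)^2+\int(v^2+|b\cdot\nabla v|^2)\,dt$. The integral of $v^2\,dt$ over the part of the chord in $U$ is at most $L\sup v^2$. Now integrate over $x_-$ with the measure $|b\cdot n|\,dx_-$.
\end{proof}

\section{An inverse inequality along characteristics}\label{sec:inv}
\subsection{The horizon of a mesh}
Let $\Sigma$ be the union of all element faces, including $\partial R$. We measure how long a line can stay close to $\Sigma$, and borrow a term from the theory of the Lorentz gas.

\begin{definition}\label{def:hor}
Fix $\varepsilon>0$ and a finite nonempty set $\N$ of unit vectors. Put
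\[
 Q=\{x\in R:\dist(x,\Sigma)>\varepsilon h\},\qquad\alpha(b)=\min_{n\in\N}|b\cdot n|.
\]
The mesh has \emph{horizon} $\Lambda\ge1$ if every segment $\{x+tb:0\le t\le\Lambda h/\alpha(b)\}\subset R$ with $\alpha(b)>0$ meets $Q$.
\end{definition}

By \emph{uniform refinements} of a fixed coarse mesh we mean red refinement for $d=2$ and Freudenthal's refinement for $d=3$, see \cite{Bey}. Each coarse simplex, written in affine coordinates as $0\le x_1\le\dots\le x_d\le1$, is cut by the hyperplanes $\nu x_i\in\mathbb Z$ and $\nu(x_i-x_j)\in\mathbb Z$, where $\nu\simeq1/h$ is an integer. Constants may then depend on the coarse mesh.

\begin{lemma}\label{lem:unif}
Uniform refinements have horizon $1$, with $\varepsilon$ and $\N$ independent of $h$.
\end{lemma}
\begin{proof}
The set $\Sigma$ lies in a fixed number $m$ of families of parallel hyperplanes, with fixed normals and spacing at least $c_1h$. Let $\N$ consist of these normals, let $2\varepsilon\le c_1$, and put $L=h/\alpha(b)$. During the time $L$, a line comes within $\varepsilon h$ of at most $L|b\cdot n|/(c_1h)+2$ hyperplanes of a family with normal $n$. It stays that close to each of them for at most the time $2\varepsilon h/|b\cdot n|$. The total time outside $Q$ is thus at most $m(2/c_1+4)\varepsilon L$, which is less than $L$ for small $\varepsilon$.
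\end{proof}

A \emph{random perturbation} starts from any quasi-uniform mesh. Its interior vertices are moved independently and uniformly within balls of radius $\zeta h$. Here $0<\zeta\le1/4$ is fixed, and so small that every outcome satisfies the assumptions of Section~\ref{sec:ass}. Constants may then depend on $\zeta$.

\begin{lemma}\label{lem:rand}
With probability at least $1-h$, a random perturbation has horizon $\Lambda\lesssim\log(1/h)$. Here $\N$ consists of the outer normals of $R$, and $\varepsilon$ is independent of $h$.
\end{lemma}
\begin{proof}
Let $\varepsilon\le1/8$, and let $R^\circ=\{x\in R:\dist(x,\partial R)\ge2h\}$, a convex set. For $x\in R^\circ$ let $A_x$ be the event $\dist(x,\Sigma)\le2\varepsilon h$. It can be caused only by the boundedly many faces whose unperturbed vertices all lie within $3h/2$ of $x$, and these vertices are interior. In particular, the events $A_x$ are independent for points at mutual distance at least $4h$.

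Suppose that $|x-\sum_{i=1}^d\lambda_iz_i|\le2\varepsilon h$ for a convex combination of the vertices of such a face. Some $\lambda_i$ is at least $1/d$, and then $z_i$ lies within $2d\varepsilon h$ of the affine hull of $x$ and the other $d-1$ vertices. Conditionally on the other vertices, this has probability $O(\varepsilon/\zeta)$. We fix $\varepsilon$ such that each $A_x$ has probability at most $1/2$.

Let $Z\subset R^\circ$ be an $\varepsilon h$-net of $R^\circ$ with $O(h^{-d})$ points, and choose an integer $l\simeq\log(1/h)$ with $|Z|^22^{-l}\le h$. With probability at least $1-h$, every segment of length at least $4lh$ with endpoints in $Z$ has a point farther than $2\varepsilon h$ from $\Sigma$. Then every segment in $R^\circ$ of length $(4l+1)h$ meets $Q$. A line $x+tb$ spends at most the time $2h|\N|/\alpha(b)$ in $R\setminus R^\circ$, and $|b|\ge\alpha(b)$. Hence $\Lambda=2|\N|+4l+1$ is a horizon.
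\end{proof}

\subsection{The inequality}
\begin{theorem}\label{thm:inv}
Let the mesh have horizon $\Lambda$, and put
\[
 \delta(b)=h\max\Big\{1,\frac{\alpha(b)}{\Lambda h}\Big\}^{1/(p+1)} .
\]
Then $\delta(b)\|\nabla v\|\lesssim\|v\|_b$ for all $|b|\le1$ and $v\in\XX_h$, uniformly in $\Lambda$.
\end{theorem}
\begin{proof}
Let $L=\Lambda h/\alpha(b)\ge h$ and $\delta=\delta(b)$. If $L>r_0$, which includes the case $\alpha(b)=0$, then $\delta\lesssim h$ and the standard inverse inequality applies. So let $L\le r_0$. Then $\delta^{p+1}=h^{p+1}/L\le h^p$, and we may assume $h\le\delta\le r_0$.

Let $R'$ be the set of $x\in R$ for which the interval $\{t:x+tb\in R\}$ is longer than $L$. Its length is a concave function of $x\in R$, so $R'$ is open and convex. Also $B(x_0,2r_0)\subset R'$. For a unit vector $\omega\in\RR^d$ set
\[
 \eta=\frac{\min\{\varepsilon,\rho/8\}h}{p+1},\qquad y=\eta\omega,\qquad R_\omega=\{x:\ x\in R',\ x+(p+1)y\in R'\},
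\]
and write $\Delta_yv(x)=v(x+y)-v(x)$.

\emph{Step 1: differences of order $p+1$.} Let $x\in R_\omega$. By the definitions of $R'$ and of the horizon, there is $t_0$ with $|t_0|\le L$ and $x+t_0b\in Q$. The points $x+t_0b+jy$, $0\le j\le p+1$, lie in one element, so $\Delta_y^{p+1}v(x+t_0b)=0$. By convexity, the points $x+tb+jy$ lie in $R$ for $t$ between $0$ and $t_0$. Extending $b\cdot\nabla v$ by zero, we get for almost all $x\in R_\omega$
\[
 |\Delta_y^{p+1}v(x)|\le\sum_{j=0}^{p+1}\binom{p+1}j\int_{-L}^L|b\cdot\nabla v|(x+tb+jy)\,dt .
\]
Minkowski's inequality gives
\begin{align}\label{eq:diff}
 \|\Delta_y^{p+1}v\|_{L^2(R_\omega)}\le2^{p+2}L\|b\cdot\nabla v\| .
\end{align}

\emph{Step 2: interpolation.} On $R_\omega$ consider the Steklov mean
\[
 v_\omega(x)=\int_{[0,1]^{p+1}}v\big(x+(\theta_0+\dots+\theta_p)y\big)\,d\theta .
\]
It satisfies $\|v_\omega\|_{L^2(R_\omega)}\le\|v\|$ and $\partial_\omega^{p+1}v_\omega=\eta^{-p-1}\Delta_y^{p+1}v$. On every interval $I$ of length at least $\delta$, the standard inequality for intermediate derivatives \cite[Chapter~2]{DL} reads
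\[
 \|f'\|_{L^2(I)}\le C_p\big(\delta^{-1}\|f\|_{L^2(I)}+\delta^p\|f^{(p+1)}\|_{L^2(I)}\big).
\]
Let $U_\omega$ be the union of the chords of $R_\omega$ with direction $\omega$ and length at least $r_0$. Applying the inequality on these chords and using \eqref{eq:diff}, we find
\begin{align}\label{eq:stek}
 \|\partial_\omega v_\omega\|_{L^2(U_\omega)}\lesssim\delta^{-1}\|v\|+\delta^ph^{-p-1}L\|b\cdot\nabla v\|\lesssim\delta^{-1}\|v\|_b .
\end{align}

\emph{Step 3: summation over the elements.} Every element $T$ contains a ball $B(x_T,\rho h/4)$ that lies either in $R'$ or outside $R'$. Indeed, let $B(z,\rho h)\subset T$. If $B(z,\rho h/2)$ is not contained in $R'$, it has a point outside $R'$. By convexity, a half-ball of radius $\rho h/2$ around this point lies in $T\setminus R'$.

If the ball lies outside $R'$, the equivalence of norms on polynomials gives $\|\nabla v\|_{L^2(T)}\lesssim h^{-1}\|v\|_{L^2(T\setminus R')}$. By Lemma~\ref{lem:short}, these elements contribute at most a multiple of $h^{-2}L\|v\|_b^2$ to $\|\nabla v\|^2$. This suffices, because $h^{-2}L\le h^{-2}L^{2/(p+1)}=\delta^{-2}$.

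Now let the ball lie in $R'$, and put $B_T=B(x_T,\rho h/8)$, so that $B_T\subset R_\omega$ for all $\omega$. Let $\Omega_T$ be the set of $\omega$ for which $x_T+\RR\omega$ meets $B(x_0,r_0)$. It contains a cap whose radius is bounded below. Since $R_\omega$ contains $B(x_0,2r_0-\rho h/8)$, we have $B_T\subset U_\omega$ for $\omega\in\Omega_T$.

On $B_T$, the function $\partial_\omega v_\omega$ is the Steklov mean of the polynomial $\partial_\omega v|_T$. Taking this mean preserves the leading terms of a polynomial and is therefore injective. After a rigid motion and scaling by $h$, the operation does not depend on $T$, $\omega$ or $h$. Consequently
\[
 \|\nabla v\|_{L^2(T)}^2\lesssim\int_{\Omega_T}\|\partial_\omega v\|_{L^2(B_T)}^2\,d\omega\lesssim\int_{\Omega_T}\|\partial_\omega v_\omega\|_{L^2(B_T)}^2\,d\omega .
\]
The sum of the right-hand sides over these elements is at most $\int_{|\omega|=1}\|\partial_\omega v_\omega\|^2_{L^2(U_\omega)}\,d\omega$, and \eqref{eq:stek} completes the proof.
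\end{proof}

\section{Preconditioners of low Kronecker rank}\label{sec:upper}
\subsection{Counting directions}
Theorem~\ref{thm:inv} gives no gain for directions aligned with the mesh. These directions are rare enough not to affect the power of $h$.

\begin{theorem}\label{thm:count}
Let the mesh have horizon $\Lambda$, and put $\mu=(d-1)/(p+1)$. Then
\[
 J_h\lesssim\Lambda^\mu\,\ell_h\,h^{-(d-1)p/(p+1)},
\]
where $\ell_h=\log(1/h)$ if $(d,p)=(3,1)$, and $\ell_h=1$ otherwise.
\end{theorem}
\begin{proof}
By \eqref{eq:at} and Theorem~\ref{thm:inv}, there is a constant $\theta\in(0,1]$ such that every $t$ with $|t|\le\theta\delta(b)$ is negligible at $b$. By Lemma~\ref{lem:comp}, the vector $0$ serves all $|b|\le\theta h$ in \eqref{eq:class}. Every other $b$ equals $zb'$ with $0.9\le z\le1$ and $|b'|=\beta$, where $\beta=0.9^i>\theta h$ for an integer $i\ge0$. It thus suffices to cover each of these spheres by balls $B(b_j,\theta\delta(b_j))$ centered on it.

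Vitali's lemma provides such a cover for which the balls $B(b_j,\theta\delta(b_j)/5)$ are disjoint. The function $\delta$ is $1$-Lipschitz, and $\theta\delta\le\theta\max\{h,\beta\}\le\beta$ on the sphere. The number of balls is therefore at most a multiple of
\[
 \int_{|b|=\beta}\delta(b)^{1-d}\,db\le\Lambda^\mu\Big(\frac\beta h\Big)^{d-1-\mu}\sum_{n\in\N}\int_{|\omega|=1}\max\{h,|\omega\cdot n|\}^{-\mu}\,d\omega .
\]
The last integrals are $O(\ell_h)$, since $\mu<1$ except for $(d,p)=(3,1)$, where $\mu=1$. As $d-1-\mu=(d-1)p/(p+1)>0$, the sum over $\beta$ is a convergent geometric series.
\end{proof}

\subsection{Linear elements and robustness in the optical parameters}
For $p=1$, an integration by parts removes both the logarithm and the dependence on $\sigma_+$.

\begin{theorem}\label{thm:lin}
Let $p=1$, and let the faces of the mesh have at most $m$ different normals. Then
\[
 J_h\le Cm^{d-1}\tau^{-(d-1)/2},\qquad\tau=\min\{1,\gamma\sigma_-h\},
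\]
for every $h$, where $C$ depends only on $d$ and $\rho$.
\end{theorem}
\begin{proof}
All constants in this proof depend only on $d$ and $\rho$. We first show that, for a small constant $\theta\le1$, a vector $t$ is negligible at $b$ if
\begin{align}\label{eq:cell}
 (t\cdot n)^2\le\theta\tau(|b\cdot n|+\tau)\quad\text{for all face normals }n .
\end{align}
Since $\gamma\le1$ and $\tau/h\le\sigma_t$, Young's inequality and the standard inverse and trace estimates give
\begin{align}\label{eq:aux}
 \int_R(|b\cdot\nabla v|+\tau|\nabla v|)|v|+\int_{\partial R}(|b\cdot n|+\tau)v^2\le Ce_b(v).
\end{align}
By continuity of $v$, the jump of $\nabla v$ across an interior face $F$ has the form $[\nabla v]=j_Fn_F$ with a scalar $j_F$. Integrating by parts on each element,
\[
 \|t\cdot\nabla v\|^2=\sum_F(t\cdot n_F)^2j_F\int_Fv+\int_{\partial R}(t\cdot n)(t\cdot\nabla v)v .
\]
By \eqref{eq:cell}, $(t\cdot n_F)^2|j_F|\le\theta\tau(|[b\cdot\nabla v]|+\tau|[\nabla v]|)$. We bound each jump by its two one-sided values and use $\int_F|v|\le Ch^{-1}\int_T|v|$ on the corresponding element $T$. Then \eqref{eq:aux} bounds the sum by $C\theta(\tau/h)e_b(v)$. The boundary integral is at most
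\[
 \tfrac12\|t\cdot\nabla v\|^2+Ch^{-1}\int_{\partial R}(t\cdot n)^2v^2\le\tfrac12\|t\cdot\nabla v\|^2+C\theta(\tau/h)e_b(v).
\]
Thus $\|t\cdot\nabla v\|^2\le C\theta(\tau/h)e_b(v)$. Since $1/(\gamma\sigma_t)\le h/\tau$ and $|t\cdot n|\le\sqrt\theta(|b\cdot n|+\tau)$, we obtain $a_t\le C\sqrt\theta e_b$, which proves the claim.

The vector $0$ now serves all $|b|\le\sqrt\theta\tau$. We cut each sphere of radius $\beta=0.9^i>\sqrt\theta\tau$ by the hyperplanes $b\cdot n=\pm\theta\tau l^2/8$, $l=0,1,\dots$, for all face normals $n$. At most $Cm(\beta/\tau)^{1/2}$ of them meet the sphere, so they produce at most $Cm^{d-1}(\beta/\tau)^{(d-1)/2}$ cells. If $b$ and $b+t$ lie in the same closed cell, then for each $n$ there is $l\geq0$ with
\[
 |b\cdot n|\ge\theta\tau l^2/8,\qquad|t\cdot n|\le\theta\tau(2l+1)/8 .
\]
This implies \eqref{eq:cell}, because $(2l+1)^2\le8l^2+2$. We choose one $b_j$ per cell, apply Lemma~\ref{lem:comp}, and sum over $\beta$.
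\end{proof}

\subsection{Construction of the preconditioner}
\begin{lemma}\label{lem:blocks}
There are $\kappa_0$ and $C$, depending only on $\rho$, such that $\hat r_{\kappa_0}\le\min\{J_h,Ch_S^{1-d}\}$.
\end{lemma}
\begin{proof}
Let $s_K\in K$ be arbitrary and $\xi\in\RR^3$. On $K$ we have $|s\cdot\xi-s_K\cdot\xi|\le h_S|\xi|$. Since $K$ contains a cap of radius $\rho h_S$, we also have $|s\cdot\xi|\gtrsim h_S|\xi|$ on a fixed fraction of $K$. For $i=1,2$, the mean of $|s\cdot\xi|^i$ over $K$ is therefore comparable to $|s_K\cdot\xi|^i+h_S^i|\xi|^i$. Taking $\xi=\nabla v$ and $\xi=n$ gives
\begin{align}\label{eq:eK}
 e_K\simeq e_{\bar s_K}+a_S,\qquad a_S(v)=h_S^2\int_R\frac{|\nabla v|^2}{\gamma\sigma_t}+h_S\int_{\partial R}v^2,
\end{align}
with constants depending only on $\rho$.

Assign each block to an index $j$ for which $b=\bar s_K$ satisfies \eqref{eq:class}. Let $\bB_j$ be the inverse of the matrix of $e_{b_j}+a_S$. Let $\bS_j$ be diagonal, with entries $1/(2|K|)$ for the blocks assigned to $j$ and zero otherwise. By \eqref{eq:eK}, a multiple of $\sum_j\bS_j\otimes\bB_j$ satisfies \eqref{eq:prec} with a constant $\kappa_0$.

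For the second bound, note that $a_t\le a_S/100$ for $|t|\le h_S/100$, and that Lemma~\ref{lem:comp} also holds for the forms $e_b+a_S$. We may therefore take as the $b_j$ the origin and $h_S/100$-nets of the spheres of radius $0.9^i>h_S/100$. These are $O(h_S^{1-d})$ vectors.
\end{proof}

\begin{remark}
Only the sparse matrices of $e_{b_j}+a_S$ have to be factorized. A Richardson iteration preconditioned by $\bP$ then applies $\bE_0^{-1}$ with the convergence factor $1-1/\kappa_0$, which depends neither on the mesh sizes nor on the optical parameters.
\end{remark}

\section{Lower bounds}\label{sec:lower}
\subsection{Beams}
For small $w>0$, a \emph{family of beams of width} $w$ consists of $J\simeq w^{1-d}$ unit vectors $\omega_j\in\RR^d$ and functions $v_j\in\XX_h$ with the following properties. We have $w\le|\omega_i-\omega_j|\le1$ for $i\ne j$. Each $v_j$ is supported within distance $O(w)$ of a line parallel to $\omega_j$, and
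\[
 \|v_j\|=1,\qquad\|v_j\|_{\omega_j}+w\|\nabla v_j\|\lesssim1 .
\]

\begin{lemma}\label{lem:beams}
Every mesh as in Section~\ref{sec:ass} carries a family of beams of width $w$ if $h^{p/(p+1)}\le w\le r_0$.
\end{lemma}
\begin{proof}
Take a maximal $w$-separated set of directions in a cap of diameter $1$. Let $\chi$ be a smooth cutoff that is supported in $[-1,1]$ and equals $1$ near $0$. Writing $x-x_0=t\omega_j+x^\perp$ with $x^\perp\perp\omega_j$, put
\[
 \varphi(x)=w^{(1-d)/2}\chi(t/r_0)\chi(|x^\perp|/w).
\]
Then $\|\varphi\|\simeq1$, $\|\omega_j\cdot\nabla\varphi\|\lesssim1$, and $|\varphi|_{H^l(R)}\lesssim w^{-l}$ for $l\le p+1$. The Lagrange interpolant $v$ vanishes on $\partial R$ and is supported within distance $w+h$ of the axis. It satisfies
\[
 \|\varphi-v\|\lesssim(h/w)^{p+1}\le h,\qquad\|\nabla(\varphi-v)\|\lesssim h^p/w^{p+1}\le1 .
\]
Hence $v_j=v/\|v\|$ has the required properties.
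\end{proof}

For any family of beams we put
\[
 f_j(b)=\sup_{0\ne v\in\XX_h}\frac{(v_j,v)^2}{e_b(v)},\qquad\Gamma_{ij}=\frac w{w+|\omega_i-\omega_j|},\qquad\lambda=\log^{d-2}(1/w).
\]
Let $b^\perp$ be the component of $b$ orthogonal to $\omega_j$. A line $x+tb$ spends the time $O(w/|b^\perp|)$ in the support of $v_j$. Lemma~\ref{lem:short} thus gives
\begin{align}\label{eq:f1}
 f_j(b)\lesssim\min\{1,w/|b^\perp|\}.
\end{align}
From \eqref{eq:f1} and \eqref{eq:at} we obtain, whenever $|b-\omega_i|\le w$,
\begin{align}\label{eq:f2}
 f_j(b)\lesssim\Gamma_{ij},\qquad e_b(v_i)\lesssim1,\qquad f_i(b)\gtrsim1 .
\end{align}
At most $O(2^{l(d-1)})$ of the directions lie within $2^lw$ of $\omega_j$, and hence
\begin{align}\label{eq:sums}
 \sum_i\Gamma_{ij}^2\lesssim\lambda,\qquad\sum_i\Gamma_{ij}\lesssim\begin{cases}\log(1/w),&d=2,\\1/w,&d=3.\end{cases}
\end{align}
Finally, the Cauchy--Schwarz inequality for the singular values of a square matrix gives
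\begin{align}\label{eq:rank}
 (\tr\bG)^2\le\rank(\bG)\,\|\bG\|_F^2 .
\end{align}

\begin{lemma}\label{lem:lower}
If there is a family of beams of width $w\ge h_S$, then $r_\kappa\gtrsim\kappa^{-2}w^{1-d}/\lambda$ and $\hat r_\kappa\gtrsim\kappa^{-2}w^{1-d}$ for all $\kappa\ge1$.
\end{lemma}
\begin{proof}
Let $\bP=\sum_{l=1}^r\bS_l\otimes\bB_l$ satisfy \eqref{eq:prec}. Let $K_i$ be an angular element containing $\omega_i$, let $\mathbf e_i$ be the coordinate vector of its block, and let $\bq_j$ be the load vector of $(v_j,\cdot)$. The matrix
\[
 \bG_{ij}=2|K_i|\,(\mathbf e_i\otimes\bq_j)^\intercal\bP(\mathbf e_i\otimes\bq_j)=\sum_{l=1}^r2|K_i|\,(\mathbf e_i^\intercal\bS_l\mathbf e_i)(\bq_j^\intercal\bB_l\bq_j)
\]
has rank at most $r$. By \eqref{eq:prec}, $\bG_{ij}$ lies between $\kappa^{-1}$ and $1$ times
\[
 \bq_j^\intercal\bE_{K_i}^{-1}\bq_j=\sup_{v\neq0}\frac{(v_j,v)^2}{e_{K_i}(v)}.
\]
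We have $e_{K_i}\gtrsim e_{\omega_i}$ by \eqref{eq:eK}, and $e_{K_i}(v_i)\lesssim1$ by \eqref{eq:f2}. Thus $0\le\bG_{ij}\lesssim\Gamma_{ij}$ and $\bG_{ii}\gtrsim1/\kappa$. Now \eqref{eq:sums} and \eqref{eq:rank} give $(J/\kappa)^2\lesssim rJ\lambda$, which is the first bound.

Suppose that the $\bS_l$ are diagonal with disjoint supports. Then only one term $l(i)$ contributes to row $i$. If $l(i)=l(j)$, then $\bG_{ii}\bG_{jj}=\bG_{ij}\bG_{ji}$, so that $\Gamma_{ij}\gtrsim1/\kappa$ and $|\omega_i-\omega_j|\lesssim\kappa w$. Each term therefore serves $O(\kappa^{d-1})$ rows, which proves the second bound.
\end{proof}

\subsection{The order of the Kronecker rank}
\begin{theorem}\label{thm:main}
Let the assumptions of Section~\ref{sec:ass} hold, and put $H=h_S+h^{p/(p+1)}$.
\begin{enumerate}
\item[(i)] On every mesh and for every $\kappa\ge1$,
\[
 r_\kappa\gtrsim\frac{H^{1-d}}{\kappa^2\log^{d-2}(1/H)},\qquad\hat r_\kappa\gtrsim\frac{H^{1-d}}{\kappa^2}.
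\]
\item[(ii)] On uniform refinements, $r_\kappa\le\hat r_\kappa\lesssim H^{1-d}$ for $\kappa\ge\kappa_0$. On random perturbations the same holds with probability at least $1-h$ and an additional factor $\log^2(1/h)$.
\item[(iii)] For $d=2$ there is a family of quasi-uniform meshes on which $r_\kappa\gtrsim\kappa^{-2}h^{-1}$ for every $p$, once $h_S/h$ is small enough. Thus (ii) does not extend to all meshes.
\end{enumerate}
\end{theorem}
\begin{proof}
Part (i) follows from Lemmas~\ref{lem:beams} and~\ref{lem:lower} with $w=H$.

For (ii), combine Lemma~\ref{lem:blocks} and Theorem~\ref{thm:count} with Lemmas~\ref{lem:unif} and~\ref{lem:rand}. For uniform refinements with $(d,p)=(3,1)$, use Theorem~\ref{thm:lin} instead of Theorem~\ref{thm:count}.

For (iii), let $R=\{1<x_1<2,\ 0<x_2<x_1\}$. Take the vertices $(1+i/\nu)(1,j/\nu)$, $0\le i,j\le\nu$, and split each trapezoid along a diagonal. These meshes are quasi-uniform with $h\simeq1/\nu$. The functions
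\[
 \varphi_j(x)=\sqrt\nu\,\max\{0,\,x_1-|\nu x_2-jx_1|\},\qquad0<j<\nu,
\]
are linear on each element. The support of $\varphi_j$ has width $O(1/\nu)$ and direction $(1,j/\nu)$, and on it $(1,j/\nu)\cdot\nabla\varphi_j=\sqrt\nu$. Moreover, $\|\varphi_j\|\simeq1$, $\|\varphi_j\|_{L^2(\partial R)}\lesssim1$ and $\|\nabla\varphi_j\|\lesssim\nu$. After normalization they form a family of beams of width $w=1/(3\nu)$, and Lemma~\ref{lem:lower} applies.
\end{proof}

\section{Subspace correction and the angular rank of the solution}\label{sec:scat}
We now keep the angle continuous and work in $\WW_h=L^2(S)^+\otimes\XX_h$, where $L^2(S)^+$ denotes the even functions. For $q\in L^2(R)$, let $u_q\in\WW_h$ be the Galerkin solution of $(\E-\K)u=q$. We take $\gamma=1$ and note that $\|u\|_*^2=\int_Se_{\bar s}(u(s))\,ds\simeq\|u\|_{\E-\K}^2$.

Suppose that $u\in\WW_h$ solves $\E u=\K z+q$ in $\WW_h'$ for some even $z\in L^2(D)$. Put $u^-=-(\M-\K)^{-1}\A u$, so that $-u^-=\M^{-1}\A u-\M^{-1}\K u^-$. Then, for almost every $s$,
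\begin{align}\label{eq:point}
 e_{\bar s}(u(s),v)=(q+(\K z)(s),v)+(\sigma_t^{-1}(\K u^-)(s),\bar s\cdot\nabla v)\quad\text{for all }v\in\XX_h .
\end{align}
We expand the solution of \eqref{eq:point} in a local Neumann series, as is common for parametric elliptic problems \cite{CD}.

\begin{theorem}\label{thm:exp}
Let $\vartheta=\max\{g,1/2\}$. For every $N\ge1$ there is a space $V_N\subset L^2(S)^+$ of piecewise polynomials, with $\dim V_N\lesssim J_hN^2$, such that the following holds.
\begin{enumerate}
\item[(i)] For every $q\in L^2(R)$, the Galerkin solution $u_{q,N}\in V_N\otimes\XX_h$ satisfies $\|u_q-u_{q,N}\|_{\E-\K}\lesssim\vartheta^N\|q\|$.
\item[(ii)] Consider the iteration of \cite[Section~3]{DPS} on $\WW_h$, in which a Richardson step preconditioned by $\E^{-1}$ is followed by the Galerkin correction in $V_N\otimes\XX_h$. Its contraction number in the norm $\|\cdot\|_{\E-\K}$ is $\lesssim\vartheta^N$.
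\end{enumerate}
On uniform refinements, $\dim V_N\lesssim h^{-(d-1)p/(p+1)}N^2$.
\end{theorem}
\begin{proof}
Partition $S$ according to the first index $j$ for which $b=\bar s$ satisfies \eqref{eq:class}, and according to the signs of $\bar s\cdot n$ for the outer normals $n$ of $R$. This gives $O(J_h)$ measurable cells. Let $V_N$ consist of the even parts of the piecewise polynomials of degree at most $3N$. Each cell contributes at most $(3N+1)^2$ dimensions.

Let $u,z,q$ be as in \eqref{eq:point} and put $F=\|z\|_{L^2(D)}+\|q\|$. Then $\|u\|_*+\|u^-\|_{L^2(D)}\lesssim F$. On the right-hand side of \eqref{eq:point}, replace $\K$ by its truncation to spherical harmonics of degree at most $N$, and call the resulting solution $\tilde u$. The truncation error has operator norm at most $\sigma_+g^{N+1}$, so $\|u-\tilde u\|_*\lesssim g^{N+1}F$. The new load vector $\mathbf f(s)$ is a polynomial of degree at most $N+1$.

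On a cell with index $j$, the matrix $\bE(s)$ of $e_{\bar s}$ is a quadratic polynomial in $s$. Let $\bE_j$ be the matrix of $e_{b_j}$ and $\bT(s)=\mathbf I-\bE_j^{-1}\bE(s)$. By \eqref{eq:class}, $\bT(s)$ has norm at most $1/2$ with respect to $e_{\bar s}$. The vector
\[
 \sum_{l=0}^{N-1}\bT(s)^l\bE_j^{-1}\mathbf f(s)=(\mathbf I-\bT(s)^N)\,\bE(s)^{-1}\mathbf f(s)
\]
is a polynomial of degree at most $3N$ on the cell. These vectors define a function at distance at most $2^{-N}\|\tilde u\|_*$ from $\tilde u$. Passing to its even part does not increase the distance. Hence
\begin{align}\label{eq:best}
 \inf_{v\in V_N\otimes\XX_h}\|u-v\|_{\E-\K}\lesssim\vartheta^N(\|z\|_{L^2(D)}+\|q\|).
\end{align}
For (i), take $z=u=u_q$ and use the optimality of the Galerkin solution. For (ii), let $z$ be the current error and $q=0$. Then $u=\E^{-1}\K z$ is the error after the Richardson step, and the left-hand side of \eqref{eq:best} is the norm of the error after the correction. The last assertion follows from Lemma~\ref{lem:unif} and Theorems~\ref{thm:count} and~\ref{thm:lin}.
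\end{proof}

No other choice of angular functions improves the power of $h$ in part (i).

\begin{theorem}\label{thm:width}
There is a constant $\varepsilon_0>0$ such that the following holds on every mesh as in Section~\ref{sec:ass}. If a subspace $V\subset L^2(S)$ satisfies
\[
 \inf_{v\in V\otimes\XX_h}\|u_q-v\|_{L^2(D)}\le\varepsilon_0h^{p/(p+1)}\|q\|\quad\text{for all }q\in L^2(R),
\]
then $\dim V\gtrsim h^{-(d-1)p/(p+1)}/\log^{d-2}(1/h)$.
\end{theorem}
\begin{proof}
We may assume that $V$ has finite dimension. Take a family of beams of width $w=h^{p/(p+1)}$, and let $u_j$ be the solution for $q=v_j$. Coercivity and \eqref{eq:f1} give
\[
 \|u_j\|_*^2\lesssim\int_Sf_j(\bar s)\,ds\lesssim w\log(1/w).
\]
Test \eqref{eq:point}, where $z=u=u_j$, with the solution $\phi\in\XX_h$ of $e_{\bar s}(\phi,\cdot)=(v_j,\cdot)$. It satisfies $e_{\bar s}(\phi)=(v_j,\phi)=f_j(\bar s)$. Since the kernel $k$ is bounded, $\|(\K u_j)(s)\|+\|(\K u_j^-)(s)\|\lesssim\|u_j\|_*$ for all $s$. It follows that
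\[
 |(u_j(s),v_j)-f_j(\bar s)|^2\lesssim w\log(1/w)\,f_j(\bar s).
\]
Let $\bG_{ij}$ be the mean of $(u_j(s),v_j)$ over the cap $\{s\in S:|s-\omega_i|<w/2\}$. By \eqref{eq:f2} and \eqref{eq:sums}, for small $h$,
\[
 \bG_{jj}\gtrsim1,\qquad\sum_i\bG_{ij}^2\lesssim\sum_i\big(\Gamma_{ij}^2+w\log(1/w)\Gamma_{ij}\big)\lesssim\lambda .
\]
Define $\tilde\bG$ in the same way from the best approximations of the $u_j$ in $V\otimes\XX_h$. Its columns are vectors of cap means of functions in $V$, so $\rank\tilde\bG\le\dim V$. The caps are disjoint and have area $\simeq w^2$, so $\sum_i|\bG_{ij}-\tilde\bG_{ij}|^2\lesssim\varepsilon_0^2$. For small $\varepsilon_0$ we obtain $\tr\tilde\bG\gtrsim J$ and $\|\tilde\bG\|_F^2\lesssim J\lambda$. The assertion follows from \eqref{eq:rank}.
\end{proof}

\section{Conclusions}\label{sec:concl}
On uniformly refined meshes, the even-parity discretization with continuous elements of degree $p$ distinguishes only about $h^{-(d-1)p/(p+1)}$ directions, in the sense of spectral equivalence. This is the order of the number of factorizations that a fine angular mesh requires. Up to logarithms, it is also the Kronecker rank of the best mesh-independent preconditioner, and the angular dimension needed to reproduce the solutions for isotropic sources to any fixed accuracy $h^a$ with $a>p/(p+1)$.

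Some points remain open. For unrestricted Kronecker sums in three dimensions, the bounds in \eqref{eq:main} differ by one logarithm. Independence of the contrast is proved only for linear elements, and the constants in Section~\ref{sec:scat} depend on $c$ and $g$. Sharing factorizations reduces setup time and storage, but not the number of back substitutions. We have not computed the constants, and the size of the practical gain remains to be measured.

\end{document}
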